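# The Best Augmentation Basis for Linear Bandits with Partially Observable Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2025) handle unobserved features in a linear bandit by completing the $d$ observed features with an orthonormal basis. They state a regret bound of $\tilde O(\sqrt{(d+d_h)T})$, where $d_h$ counts the added basis vectors that the reward uses. Since the learner chooses this basis, we ask what the best choice can achieve. For Gaussian observed features, $d_h\le d$ and sufficiently many arms, the answer is
$$\tilde\Theta\Big(\sqrt{(d+d_h\,d^{1/3})\,T}\Big).$$
The lower bound holds for every orthonormal basis and every algorithm, even when $d_h$ is known. The upper bound combines (i) a basis that contains a sketch of the latent coefficients and (ii) a multilevel estimator. Thus, up to logarithmic factors, the additive rate is attainable for $d_h\le d^{2/3}$, and beyond this threshold no basis attains it. At $d_h=d$ the optimal regret is $\tilde\Theta(d^{2/3}\sqrt T)$.

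## 1. Introduction

Consider a $K$-armed linear bandit in which some of the features that determine the rewards are hidden. Kim, Park, Iyengar, Zeevi and Oh (2025) remove the resulting misspecification by *augmentation*. They append an orthonormal basis of the complement of the observed feature space, and measure difficulty by the number $d_h$ of appended vectors with a nonzero coefficient. Their bound for the algorithm RoLF charges the same price for a latent direction as for an observed one.

The value of $d_h$ depends on the basis, and the basis is the learner's choice. A lower bound for one basis, or even for most bases, therefore leaves the potential of the method open. We determine the best guarantee in terms of $d$ and $d_h$ that *any* basis supports.

The answer comes from a trade-off. A basis can make some arms into sensitive probes of a few latent coefficients. However, generic observed features can fit any rewards on nearly $d$ arms, so a probe is informative only if it occupies at least that many arms. Each of these arms might itself be optimal, so its reward must be learned too. Balancing the two costs gives the factor $d^{1/3}$.

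Our contributions are as follows.

- We prove a regret lower bound of $\tilde\Omega(\sqrt{(d+d_hd^{1/3})T})$ that holds for all bases at once. It needs only a restricted isometry property of the observed features (Theorem 1).
- For every observed feature matrix with enough arms, we construct a basis under which $\tilde O((d+d_h(d+d_h)^{1/3})/\epsilon^2)$ pulls estimate all rewards within $\epsilon$ (Theorem 2).
- For Gaussian observed features, we turn this into a regret bound that matches the lower bound whenever $d_h\le d$ (Theorem 3). A gap remains for $d_h>d$.

| Range | Lower bound, every basis | Upper bound, our basis |
|---|---|---|
| $d_h\le d^{2/3}$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| $d^{2/3}\le d_h\le d$ | $d^{1/6}\sqrt{d_hT}$ | $d^{1/6}\sqrt{d_hT}$ |
| $d_h>d$ | $d^{1/6}\sqrt{d_hT}$ | $d_h^{2/3}\sqrt T$ |

*Table 1. Regret for Gaussian observed features and large $K$ and $T$, up to logarithmic factors.*

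## 2. Related Works

The closest work is Kim et al. (2025), whose model we use. Their lower bounds concern algorithms that rely on the observed features alone. Dasarathy et al. (2026) prove a lower bound in a different model, where feature coordinates are missing at random.

After augmentation, the problem is a sparse linear bandit. The lower bounds of Lattimore and Szepesvári (2020, Chapter 24) and Hao et al. (2020) choose a hard action set, whereas here the learner designs all the added features. Zhu and Nowak (2022) show that not knowing the dimension is costly. Our lower bound holds when it is known.

Estimating one reward amounts to estimating a linear functional of a sparse vector. For dense functionals, the squared error in the sequence model is quadratic in the sparsity until it saturates (Collier et al., 2017). Cai and Guo (2017) and Xie and Huang (2026) treat Gaussian designs. Our design beats the quadratic cost, and our lower bound limits how far any orthonormal design can do so, even with adaptive sampling.

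We borrow several tools. The lower bound uses Maurey's sparsification (Pisier, 1981), the sorting argument of Candès et al. (2006), moment matching (Lepski et al., 1999) and Lindeberg's replacement method. The construction uses volumetric spanners found by determinant maximization (Hazan and Karnin, 2016; Bhaskara et al., 2023), Johnson–Lindenstrauss projections and Halmos's dilation of a contraction. The estimator combines median decoding on expanders (Indyk and Ružić, 2008) with the ideas behind multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2011).

## 3. Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_a$ for a standard basis vector, and $\|f\|_\pi^2=\sum_a\pi(a)f(a)^2$. The row space of $X$ is $\mathrm R(X)$, and $P_X$ is the projection onto it.

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(KT/\delta)$. Throughout, $\Lambda$ is the least odd integer above $C_0\log K$. The absolute constant $C_0$ is chosen last, large relative to the constants hidden in the proofs.

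We use standard concentration inequalities and net arguments (Vershynin, 2018). In particular, for $n\ge q$, the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

### 3.2 Problem Formulation

The observed features form a matrix $X=(x_1,\dots,x_K)\in\mathbb R^{d\times K}$ of rank $d\ge1$. Let $N=K-d$. An *augmentation basis* is a matrix $B=(b_1,\dots,b_N)$ whose columns are an orthonormal basis of $\mathrm R(X)^\perp$. Its rows have norm at most one.

Any mean reward vector $f\in\mathbb R^K$ can arise from latent features. It has a unique representation $f=X^\top\beta+B\theta$, and $d_h=\|\theta\|_0$. For $1\le s\le N$, define
$$\mathcal F_s=\{X^\top\beta+B\theta:\ \|\theta\|_0\le s\}.$$
An *instance* is an $f\in\mathcal F_s$ with $\|f\|_\infty\le1$. Pulling arm $a$ returns $f(a)$ plus independent standard Gaussian noise. The learner knows $X$, $B$, $s$ and $T$. Define
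$$\mathrm{Reg}^*(X,B,s,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\big(\max f-f(a_t)\big).$$
If the learner recommends an arm $\hat a$ after $T$ rounds, its *simple regret* is $\mathbb E[\max f-f(\hat a)]$.

Call $X$ *$k$-spread* if, after some invertible linear change of the features, the Gram matrix of any $k$ or fewer columns has all its eigenvalues in $[1/2,2]$. Every $X$ is $0$-spread. By a union bound, a standard Gaussian $X$ is $\lfloor cd/\log K\rfloor$-spread with probability at least $1-1/K$, for an absolute $c>0$.

**Theorem 1 (Lower bound for every basis).** *Let $X$ be $k$-spread and $d+s\ge49$. For every augmentation basis $B$ and every algorithm, some instance has simple regret at least*
$$\frac{c}{\log^4K}\sqrt{\frac{\min\{T,\ K,\ d+s+sk^{1/3}\}}{T}},$$
*where $c>0$ is absolute. Moreover, $\mathrm{Reg}^*(X,B,s,T)$ is at least $T$ times this quantity.*

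*Sketch of proof.* If a good algorithm exists, a two-point argument bounds the Frobenius norm of every submatrix of $B$. A Gaussian prior on $\beta$ hides the latent signal on the $k$ most frequently pulled arms. Together, these facts imply that any sequence of pulls measures very few coefficients precisely. On the other coefficients, a sparse random vector can imitate the dense vector that raises the reward of one arm. The learner then has to search all $K$ arms. The full proof is in Appendix A.1.

## 4. Estimation with a Designed Basis

Put $r=d+s$ and $D=d+sr^{1/3}$, and assume $K\ge sr\Lambda^6$. Let $\kappa$ be the power of two in $[r^{1/3},2r^{1/3})$, and set
$$L=17\cdot2^{16}s,\quad q=\kappa^2\Lambda^3,\quad g=\kappa^3\Lambda^4,\quad m=\Lambda Lq,\quad n_0=\frac{mq}{g}+g,\quad \alpha=\kappa\sqrt{s\Lambda}.$$
Both $g$ and $n_0$ are $\tilde O(D)$.

### 4.1 Feature Augmentation with a Planted Sketch

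**Buckets.** Hash $[N]$ uniformly into $L$ buckets, $\Lambda$ times independently. For each of the $\Lambda L$ buckets $J$, let $\Phi_J\in\mathbb R^{q\times N}$ have independent uniform columns $\phi_{J,j}\in\{\pm q^{-1/2}\}^q$ for $j\in J$, and zero columns elsewhere. Stack these matrices into $\Phi\in\mathbb R^{m\times N}$.

**Arms.** Choose a set $A_*$ of $g$ *anchors* such that every $x_a$ is a combination of their features with a coefficient vector of norm at most one. Appendix A.2 shows that this is possible. Choose also a set $A_0$ of $n_0$ *relays* and, for each bucket, a set $A_J$ of $g$ *probes*. All these sets are disjoint, and together they use $O(sr\Lambda^5)$ arms.

Let $H\in\mathbb R^{K\times m}$ have independent centered Gaussian entries. The variance is $1/g$ in the block $H_J$ that pairs $A_J$ with the rows of $\Phi_J$. It is $1/(m+n_0)$ throughout the rows in $A_0$, and zero elsewhere. Set $M=\alpha H\Phi$.

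The probes in $A_J$ measure the coefficients in $J$. There are too many probes to estimate their rewards separately, so the relays carry a compressed copy of all their measurements.

**Completion.** Let $\bar M=(I-P_X)M/\sqrt K$. If $\|\bar M\|>1$, the construction fails. Otherwise let $\bar M=\sum_i\sigma_iy_iz_i^\top$ be its reduced singular value decomposition, with column space $\mathcal U$ and row space $\mathcal V$. Let $P$ project onto $\mathrm R(X)^\perp\cap\mathcal U^\perp$, which has dimension at least $N-m\ge K/2$.

Pick orthonormal vectors $y_i'$ in the range of $P$. Extend the map $z_i\mapsto\sigma_iy_i+\sqrt{1-\sigma_i^2}\,y_i'$ to an isometry $B_0:\mathbb R^N\to\mathrm R(X)^\perp$. Let $O_1$ and $O_2$ be independent Haar orthogonal maps of $\mathcal V^\perp$ and of the range of $P$, each fixing the orthogonal complement. Define
$$B=O_2B_0O_1,\qquad Z=\sqrt K\,B,\qquad F=Z-(I-P_X)M.$$

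**Lemma 1 (Properties of the basis).** *With probability at least $1-K^{-2}$, we have $\|M\|^2\lesssim K/\Lambda$ and the following hold.*

*(a) Any $h\le17s$ coordinates meet at least $7\Lambda h/8$ buckets. Also $|\langle\phi_{J,j},\phi_{J,j'}\rangle|\le1/\kappa$ for distinct $j,j'\in J$.*

*(b) For each arm $a$ there is a vector $w_a$ supported on $A_*\cup A_0$, with $\|w_a\|\lesssim1$ and $Xw_a=x_a$, such that $v_a=Z^\top(e_a-w_a)$ satisfies $\|v_a\|_\infty\le\Lambda$.*

*(c) For $j\in J$ there are vectors $u_{J,j}$ supported on $A_J$, with $\|u_{J,j}\|\lesssim1$ and $Xu_{J,j}=0$, such that every $s$-sparse $\zeta$ satisfies*
$$\sum_J\iota_J(\zeta)^2\le\frac{\Lambda\|\zeta\|^2}{\kappa^2},\qquad \iota_J(\zeta):=\max_{j\in J}\big|\alpha^{-1}\langle u_{J,j},Z\zeta\rangle-\langle\phi_{J,j},\Phi_J\zeta\rangle\big|.$$

### 4.2 Multilevel Estimator

Rescale $\theta$ so that $f=X^\top\beta+Z\theta$. Lemma 1(b) gives
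$$f(a)=\langle w_a,f\rangle+\langle v_a,\theta\rangle.\tag{1}$$

All pulls use one sampling rule. Suppose $u$ is supported on $A$, and a uniformly random $a\in A$ yields reward $y$. Then $|A|u(a)y$ has mean $\langle u,f\rangle$ and second moment at most $2|A|\|u\|^2$. By median of means, polynomially many such inner products can be estimated within $\epsilon'$ from
$$\tilde O\big(1+|A|\max_u\|u\|^2/\epsilon'^2\big)\ \text{pulls}.\tag{2}$$

For a target accuracy $\epsilon$, let $\eta=\epsilon/(50s\Lambda^2)$. The *levels* are $\ell\in\{1,2,4,\dots,\kappa\}$.

1. **Coarse estimate.** Estimate each $\theta_j=\langle b_j,f\rangle/\sqrt K$ within $\kappa\eta/2$. Replace estimates of magnitude at most $\kappa\eta/2$ by zero, and call the result $\theta^0$.

2. **Reads.** To *read* $J$ at level $\ell<\kappa$, estimate $\alpha^{-1}\langle u_{J,j},f-Z\theta^0\rangle$ within $\ell\eta$ for all $j\in J$. Replace values of magnitude at most $3\ell\eta$ by zero. If more than $\ell$ nonzero values remain, replace all of them by zero. Reads at level $\kappa$ are defined to be zero. Each read is performed only when first needed, and is then stored.

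3. **Increments.** Let $z_j^\ell$ be the median of the values given to $j$ by the level-$\ell$ reads of its $\Lambda$ buckets. For $\ell<\kappa$, let $\gamma_j^\ell$ be $z_j^\ell-z_j^{2\ell}$ clipped to $[-18\ell\eta,18\ell\eta]$. Let $I_J^\ell$ be the union of the supports of the reads of $J$ at levels $\ell$ and $2\ell$.

4. **Draws.** A *draw* at level $\ell<\kappa$ picks a uniform bucket $J$ and a uniform $j\in I_J^\ell$, returning zero if this set is empty. It reads all buckets of $j$ at both levels and returns $\gamma_j^\ell e_j/p_j$, where
$$p_j=\frac1{\Lambda L}\sum_{J':\,j\in I^\ell_{J'}}\frac1{|I^\ell_{J'}|}.$$
From $\tilde O(\ell^2)$ independent draws, estimate every $\langle v_a,\gamma^\ell\rangle$ by median of means.

5. **Output.** Estimate every $\langle w_a,f\rangle$ within $\epsilon/4$. Add $\langle v_a,\theta^0\rangle$ and the estimates from Step 4 over all levels to obtain $\hat f(a)$.

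**Theorem 2 (Estimation of all rewards).** *Let $X$ be arbitrary and let $B$ satisfy the conclusions of Lemma 1. For every instance and all $\epsilon,\delta\in(0,1]$, the estimator uses $\tilde O(D/\epsilon^2)$ pulls, and $\|\hat f-f\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

Fine levels are expensive to read, but their increments are small and need few draws. As a result, every level has the same cost bound. The proof is in Appendix A.3.

## 5. Proposed Algorithm and Regret Analysis

### 5.1 Estimate and Shortlist

For $\epsilon=1,\frac12,\frac14,\dots$, run the estimator with $\delta=T^{-2}$ and form the shortlist $\{a:\hat f(a)\ge\max\hat f-2\epsilon\}$. Once it has at most $n_1=\Lambda^8n_0$ arms, run MOSS on it for the remaining rounds. MOSS has expected regret $O(\sqrt{nT})$ on $n$ arms with means in $[-1,1]$ (Lattimore and Szepesvári, 2020, Chapter 9).

### 5.2 Regret Analysis

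The estimator keeps pulling probes even when they are suboptimal. The next lemma shows that such pulls are cheap as long as the shortlist is long. For Gaussian $X$, we fix all the sets of arms in Section 4.1 before seeing $X$.

**Lemma 2 (Few nearly optimal arms).** *Let $X$ be standard Gaussian. With probability at least $1-1/K$, the conclusions of Lemma 1 hold and every $f\in\mathcal F_s$ has a scale $\varsigma\ge0$ such that:*

*(a) $\sum_{a\in A}f(a)^2\le r\Lambda\varsigma^2$ for every set $A$ of $r$ arms;*

*(b) at most $n_1$ arms satisfy $f(a)>\max f-\Lambda^{-6}\varsigma$.*

**Theorem 3 (Regret under the best basis).** *Let $X$ be standard Gaussian and $K\ge s(d+s)\Lambda^6$. With probability at least $1-2/K$ over $X$ and the construction, the algorithm has expected regret*
$$\tilde O\Big(\sqrt{(d+s(d+s)^{1/3})\,T}\Big)$$
*on every instance. On the same event, if $s\le d$, $d\ge48$ and $T\ge D$, then*
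$$\inf_B\mathrm{Reg}^*(X,B,s,T)=\tilde\Theta\Big(\sqrt{(d+s\,d^{1/3})\,T}\Big).$$

The proofs are in Appendices A.4 and A.5.

**Consequence for RoLF.** Theorem 3 of Kim et al. (2025) cannot hold as stated, however the basis is selected. Take Gaussian $X$ and orthonormalize its rows. This preserves $\mathcal F_s$ and makes their condition-number factor equal to one. With $s=d$, $K=d^3$, $T=K^6$ and $\delta=1/T$, their theorem gives expected regret $\tilde O(\sqrt{dT})$. Our Theorem 1 gives $\tilde\Omega(d^{2/3}\sqrt T)$.

Their proof treats $\mathbb I(\tilde a_t=a)/\phi_{a,t}-1$ as centered, in their notation. After resampling until $\tilde a_t=a_t$, however, the pseudo-action has the nearly greedy law of $a_t$, and this centering fails.

## 6. Conclusion

For Gaussian observed features and $d_h\le d$, a latent direction costs as much as $d^{1/3}$ observed directions under the best orthonormal basis, up to logarithmic factors. Two questions remain open. One is the exact rate for $d_h>d$. The other is the best cumulative regret for arbitrary observed features, where Theorem 2 still applies but the probes may be costly to pull.

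## References

- Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. FOCS, 2011.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
- Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Ann. Statist., 2017.
- Candès, E., Romberg, J., and Tao, T. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math., 2006.
- Collier, O., Comminges, L., and Tsybakov, A. Minimax estimation of linear and quadratic functionals on sparsity classes. Ann. Statist., 2017.
- Dasarathy, G., Gattani, V., and Jain, L. Stochastic linear bandits with partially observed actions. arXiv:2607.08971, 2026.
- Giles, M. Multilevel Monte Carlo path simulation. Oper. Res., 2008.
- Hao, B., Lattimore, T., and Wang, M. High-dimensional sparse linear bandits. NeurIPS, 2020.
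- Hazan, E. and Karnin, Z. Volumetric spanners: An efficient exploration basis for learning. JMLR, 2016.
- Indyk, P. and Ružić, M. Near-optimal sparse recovery in the L1 norm. FOCS, 2008.
- Kim, W., Park, S., Iyengar, G., Zeevi, A., and Oh, M. Linear bandits with partially observable features. ICML, 2025. arXiv:2502.06142.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xie, J. and Huang, D. Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360, 2026.
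- Zhu, Y. and Nowak, R. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A. Missing Proofs

### A.1 Proof of Theorem 1

The class $\mathcal F_s$ depends on $X$ only through $\mathrm R(X)$, so assume that $X$ itself satisfies the eigenvalue condition. Fix an algorithm with simple regret at most $\epsilon$ on every instance. We may assume $0<\epsilon\le1/8$. Put $\Gamma=\max\{48,768T\epsilon^2\}$.

**Step 1: One distribution controls the whole class.** Under $f=0$, let $\pi_1$ be the expected distribution of the pulls and $\pi_2$ the law of $\hat a$. Let $\pi$ be the average of $\pi_1$, $\pi_2$ and the uniform distribution. We claim that
$$\|f\|_\infty^2\le\Gamma\|f\|_\pi^2\qquad\text{for all }f\in\mathcal F_s.\tag{3}$$

Otherwise, rescale a counterexample so that $\max f=\|f\|_\infty=8\epsilon$. The KL divergence from the history under $0$ to that under $f$ is $T\|f\|_{\pi_1}^2/2\le96T\epsilon^2/\Gamma\le1/8$. Their total variation distance is thus at most $1/4$. Also $\pi_2(f\ge4\epsilon)\le12/\Gamma\le1/4$. Hence, under $f$, we have $f(\hat a)<4\epsilon$ with probability at least $1/2$. The simple regret is then at least $2\epsilon$, a contradiction.

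Take a $\pi$-orthonormal basis $(f_i)$ of a $(d+s)$-dimensional subspace of $\mathcal F_s$. By (3), $\sum_if_i(a)^2\le\Gamma$ for every $a$. Averaging under $\pi$ gives $\Gamma\ge d+s$. In particular, $\Gamma=768T\epsilon^2$.

It now suffices to derive a contradiction from
$$\Gamma\le\Lambda^{-8}\min\{T,K,sk^{1/3}\}.\tag{4}$$
Assume (4), so that $k\ge1$. Since $k\le d\le\Gamma$, it implies $\Gamma^2\le s^3/\Lambda^{24}$. Therefore
$$R:=\frac{s^2}{\Lambda^{11}\Gamma}\ge\frac{24\Gamma}{s}\ge1.$$

**Step 2: Submatrices of $B$.** Let $\omega_j=\|b_j\|_\pi^2$ and $\omega(J)=\sum_{j\in J}\omega_j$. Then $\omega_j\ge1/(3K)$ and $\omega([N])\le1$. By (3), $B_{aj}^2\le\Gamma\omega_j$.

Given $\theta\ne0$, let $Q=\sum_j|\theta_j|\sqrt{\omega_j}$. Draw $j$ with probability $|\theta_j|\sqrt{\omega_j}/Q$ and form $Q\,\mathrm{sign}(\theta_j)b_j/\sqrt{\omega_j}$. This vector has mean $B\theta$ and $\pi$-norm $Q$. The average of $s$ independent copies lies in $\mathcal F_s$, so (3) and Jensen's inequality give
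$$\|B\theta\|_\infty^2\le\Gamma\big(\|B\theta\|_\pi^2+Q^2/s\big).$$

Write $\mathcal E(A,J)=\sum_{a\in A,j\in J}B_{aj}^2$. Apply the last bound to $\theta^a$, the restriction of row $a$ of $B$ to $J$. We have $(B\theta^a)(a)=\mathcal E(\{a\},J)$ and $Q^2\le\mathcal E(\{a\},J)\,\omega(J)$. Moreover,
$$\sum_{a\in A}\|B\theta^a\|_\pi^2=\|\mathrm{diag}(\pi)^{1/2}B_{[K],J}B_{A,J}^\top\|_F^2\le\omega(J),$$
because $\|B_{A,J}\|\le1$. Summing over $a\in A$ and using Cauchy–Schwarz yields
$$\mathcal E(A,J)^2\le\Gamma\,|A|\,\omega(J)\,\big(1+\mathcal E(A,J)/s\big).\tag{5}$$

**Step 3: Few coefficients are measured precisely.** For a sequence of pulls, define
$$V_j=\min_{\gamma\in\mathbb R^d}\ \sum_t\big(B_{a_tj}-x_{a_t}^\top\gamma\big)^2+\frac Tk\|\gamma\|^2.\tag{6}$$
Let $v_j=TR\omega_j$ and $J=\{j:V_j>v_j\}$. We claim that every sequence of $T$ pulls satisfies
$$\sum_{j\in J}V_j\le\frac{288\,T\Gamma}{kR}.\tag{7}$$

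Sort the arms by decreasing number of pulls. Cut them into consecutive groups $G_0,G_1,\dots$ of size $k$, the last possibly smaller. If $G_i$ receives $T_i$ pulls in total, each arm of $G_{i+1}$ receives at most $T_i/k$.

In (6), take the shortest $\gamma$ that interpolates $b_j$ on $G_0$. Since $X$ is $k$-spread, $\|\gamma\|^2\le2\mathcal E(G_0,\{j\})$ and
$$\sum_{a\in G_i}(B_{aj}-x_a^\top\gamma)^2\le2\mathcal E(G_i,\{j\})+8\mathcal E(G_0,\{j\}).$$
With $\mathcal E_*=\max_{|A|\le k}\mathcal E(A,J)$, summation gives
$$TR\,\omega(J)\le\sum_{j\in J}V_j\le12T\mathcal E_*/k.$$
Substituting into (5), we get $\mathcal E_*\le(12\Gamma/R)(1+\mathcal E_*/s)$. Since $R\ge24\Gamma/s$, this gives $\mathcal E_*\le24\Gamma/R$ and proves (7).

**Step 4: The prior.** Set
$$\Delta=\Lambda\sqrt{\Gamma/T},\qquad p_j=\frac{s\omega_j}{\Lambda},\qquad\rho_j=\frac1{2\sqrt{\Lambda v_j}},\qquad\tau^2=p_j\rho_j^2=\frac{s}{4\Lambda^2TR}.$$
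Fix an arm $a$. If $p_j\le1/2$, let $\nu_j^0,\nu_j^1$ be the laws from Lemma 3 in Appendix B, with parameters $p_j$, $\rho_j$ and $\mu=\Delta B_{aj}$. Otherwise let both be the point mass at zero. For $\lambda\in[0,1]$, draw independently
$$\xi_j\sim(1-\lambda)\nu_j^0+\lambda\nu_j^1,\qquad\beta\sim\mathcal N\big(0,(k/T)I\big),$$
and put $f=\Delta e_a+B\xi+X^\top\beta$.

Consider $\lambda=1$. The coefficient of $b_j$ in $f$ is $\Delta B_{aj}+\xi_j$. By Lemma 3, the expected number of nonzero coefficients is at most
$$2s/\Lambda+4\Lambda^6\Delta^2/\tau^2=18s/\Lambda.$$
Each entry of $B\xi$ is a sum of independent centered terms bounded by $\sqrt{\Gamma/T}$, with total variance at most $\tau^2\le\Gamma/T$. Each entry of $X^\top\beta$ has variance at most $2\Gamma/T$.

Markov's inequality, Bernstein's inequality and Gaussian tails now show that, with probability at least $3/4$,
$$f\in\mathcal F_s\quad\text{and}\quad\|f-\Delta e_a\|_\infty\le\Delta/4.\tag{8}$$
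Since $\Delta\le\Lambda^{-3}$, such an $f$ is an instance. Every arm other than $a$ has gap at least $\Delta/2$.

**Step 5: Interpolation.** Let $\psi_a(\lambda)$ be the probability of recommending $a$ under this prior. Its derivative is a sum over $j$, in which the law of $\xi_j$ is replaced by $\nu_j^1-\nu_j^0$. Apply Lemma 4 to each term, conditionally on the other coordinates of $\xi$.

The resulting expectation is conditional on $\xi_j=0$, an event of probability at least $(1-\lambda)/2$. Removing this conditioning puts all the terms under one law, so (7) applies:
$$|\psi_a'(\lambda)|\lesssim\frac1K+\frac{\Lambda\tau^2}{1-\lambda}\cdot\frac{T\Gamma}{kR}
=\frac1K+\frac{\Lambda^{21}\Gamma^3}{4(1-\lambda)ks^3}\le\frac1K+\frac{\Lambda^{-3}}{1-\lambda}.$$
Integrate up to $\lambda=1-K^{-2}$. The rest of the interval changes the prior by at most $1/K$ in total variation. Thus $|\psi_a(1)-\psi_a(0)|\le1/8$.

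At $\lambda=0$, the law of the background $B\xi+X^\top\beta$ does not depend on $a$. Condition on it, and compare with the bandit whose mean is the background alone. The KL divergences sum over $a$ to $T\Delta^2/2$. Pinsker's inequality and (4) give
$$\frac1K\sum_a\psi_a(0)\le\frac1K+\frac\Delta2\sqrt{\frac TK}\le\frac18.$$

Hence $\psi_a(1)\le1/4$ for some $a$. Together with (8), this forces $\epsilon\ge\Delta/4$, contradicting $\Delta=\sqrt{768}\,\Lambda\epsilon$. This proves the simple regret bound. The cumulative bound follows by recommending the arm played in a uniformly random round. ∎

### A.2 Proof of Lemma 1

Each probabilistic estimate below holds with probability at least $1-K^{-3}$, simultaneously over its indices.

**Anchors.** Choose $A_*$ to maximize $\det W$, where $W=\sum_{i\in A_*}x_ix_i^\top$. For $a\notin A_*$, let $t=x_a^\top W^{-1}x_a$. Exchanging $i$ for $a$ multiplies the determinant by
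$$(1+t)(1-x_i^\top W^{-1}x_i)+(x_i^\top W^{-1}x_a)^2\le1.$$
Summing over $i$ gives $t(g-d+1)\le d$, so $t\le1$. The shortest $w_a^*$ supported on $A_*$ with $Xw_a^*=x_a$ has squared norm $t$.

For Gaussian $X$, a fixed set $A_*$ also works, since $W\succeq(g/4)I$ and $\|x_a\|^2\lesssim d+\log K$.

**Norm of $M$.** Every bucket has at most $2K/L$ elements, so $\|\Phi_J\|^2\lesssim K/(sq)$. Buckets from one hashing are disjoint, so $\|\Phi\|^2\lesssim\Lambda K/(sq)$. Also $\|H\|\lesssim1$. Since $\alpha^2=sq/\Lambda^2$, we obtain $\|M\|^2\lesssim K/\Lambda$.

**The remainder $F$.** By construction, $P_{\mathcal U}BP_{\mathcal V}=\bar M$. Therefore
$$F/\sqrt K=O_2PB_0O_1+P_{\mathcal U}B_0O_1(I-P_{\mathcal V}).$$
Each term contains a Haar map in dimension at least $K/2$. Given $X$ and $M$, it follows that $u^\top Fv$ is $O(1)$-sub-Gaussian for fixed unit vectors $u,v$. By a net argument, fixed subspaces $\mathcal A$ and $\mathcal B$ satisfy
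$$\|P_{\mathcal A}FP_{\mathcal B}\|^2\lesssim\dim\mathcal A+\dim\mathcal B+t\quad\text{with probability at least }1-e^{-t}.\tag{9}$$

**Part (a).** Reveal the $\Lambda h$ bucket assignments of $h$ fixed coordinates in turn. Each repeats an earlier bucket with conditional probability at most $h/L\le2^{-16}$. The probability of at least $\Lambda h/8$ repeats is at most $2^{\Lambda h}2^{-2\Lambda h}$. A union bound over the at most $K^h$ sets of each size proves the expansion. Hoeffding's inequality bounds the inner products by $\sqrt{\Lambda/q}\le1/\kappa$.

**Part (b).** For $a\in A_*\cup A_0$, take $w_a=e_a$. Otherwise let $h_a=H^\top e_a$, so that $\|h_a\|^2\lesssim q/g$. Let $P_0$ project onto the vectors supported on $A_0$ and orthogonal to $\mathrm R(X)$. Its rank $n'$ is at least $n_0-d\ge n_0/2$. Define
$$w_a=w_a^*+\frac{m+n_0}{n'}P_0Hh_a.$$
Then $Xw_a=x_a$. The Gaussian matrix $P_0H$ is independent of $h_a$, so the second term has squared norm $O((m+n_0)q/(n_0g))=O(1)$. Furthermore,
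$$M^\top(e_a-w_a)=\alpha\Phi^\top\Big(I-\frac{m+n_0}{n'}H^\top P_0H\Big)h_a.$$

The subtracted matrix is the sample covariance of $n'$ independent standard Gaussian vectors. Since $\|\Phi e_j\|^2=\Lambda$, Bernstein's inequality bounds the square of each entry by
$$O\Big(\alpha^2\Lambda\cdot\frac qg\cdot\frac{\log K}{n_0}\Big)\le1.$$
By (9), $\|F^\top(e_a-w_a)\|_\infty\lesssim\sqrt{\log K}$. Finally, $e_a-w_a\perp\mathrm R(X)$ implies $v_a=(M+F)^\top(e_a-w_a)$, which proves (b).

**Part (c).** Let $P_J$ project onto the vectors supported on $A_J$ and orthogonal to $\mathrm R(X)$, and pad $H_J$ with zero rows. The rank of $P_J$ is at least $g/2$, so the least singular value of $P_JH_J$ is bounded below by a constant. Set
$$u_{J,j}=P_JH_J(H_J^\top P_JH_J)^{-1}\phi_{J,j}.$$
Then $\|u_{J,j}\|\lesssim1$ and
$$\langle u_{J,j},Z\zeta\rangle=\alpha\langle\phi_{J,j},\Phi_J\zeta\rangle+u_{J,j}^\top F\zeta.$$

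Fix a support of size $s$ and one index in each nonempty bucket. There are at most $K^{s+\Lambda L}$ such choices, and the selected vectors $u_{J,j}$ are mutually orthogonal. By (9) and a union bound,
$$\alpha^2\sum_J\iota_J(\zeta)^2\lesssim s\Lambda\log K\,\|\zeta\|^2.$$
Dividing by $\alpha^2=s\kappa^2\Lambda$ proves (c). ∎

### A.3 Proof of Theorem 2

Generate the outcomes of all possible reads in advance, independently of the draws. This does not change the law of the estimator. Condition on these outcomes and on the success of all uses of (2), which we arrange to have probability at least $1-\delta/2$.

Let $\mathcal S$ be the support of $\theta$. The residual $\zeta=\theta-\theta^0$ is supported on $\mathcal S$ and satisfies $\|\zeta\|_\infty\le\kappa\eta$. Lemma 1(c) gives $\sum_J\iota_J(\zeta)^2\le\Lambda s\eta^2$.

**Good buckets.** For $\ell<\kappa$, call $J$ *$\ell$-good* if $|J\cap\mathcal S|\le\ell$ and $\iota_J(\zeta)\le\ell\eta$. In such a bucket, the sampling error, the other coordinates and $\iota_J$ each contribute at most $\ell\eta$ to the error in estimating $\zeta_j$. The read is therefore supported on $\mathcal S$ and accurate within $6\ell\eta$. A good bucket remains good at higher levels.

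At most $2\Lambda s/\ell$ buckets are not $\ell$-good. Let $E_\ell$ be the set of coordinates that lie in at least $\Lambda/4$ of these buckets, and let $E_\kappa=\emptyset$. Any $h\le17s$ elements of $E_\ell$ meet at most $2\Lambda s/\ell+3\Lambda h/4$ buckets. Lemma 1(a) forces $h\le16s/\ell$, so $|E_\ell|\le16s/\ell$.

Let $\ell_j$ be the least level with $j\notin E_{\ell_j}$, and put $\mathcal S^+=\mathcal S\cup E_1$. Outside $\mathcal S^+$, both $\zeta_j$ and all the medians vanish. Moreover,
$$\sum_{j\in\mathcal S^+}\ell_j\le s+\sum_{\ell<\kappa}2\ell|E_\ell|\le s\Lambda.\tag{10}$$

**Bias.** For $\ell\ge\ell_j$, we have $|z_j^\ell-\zeta_j|\le6\ell\eta$. Clipping is thus inactive at these levels, and their increments sum to $z_j^{\ell_j}$. The lower levels contribute at most $18\ell_j\eta$ in absolute value. By (10),
$$\Big\|\sum_\ell\gamma^\ell-\zeta\Big\|_1\le24s\Lambda\eta.$$
Since $\|v_a\|_\infty\le\Lambda$, the resulting error in (1) is at most $\epsilon/2$.

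**Variance.** If $\gamma_j^\ell\ne0$, then $j\in I_J^\ell$ for more than half of its buckets. When $\ell_j>\ell$, these lists have size at most $3\ell\le3\ell_j$. When $\ell_j\le\ell$, at least $\Lambda/4$ of them come from $\ell_j$-good buckets and have size at most $\ell_j$. In both cases $p_j\ge1/(6L\ell_j)$.

A draw is unbiased for $\gamma^\ell$. By (10), its inner product with $v_a$ has second moment at most
$$\Lambda^2(18\ell\eta)^2\cdot6Ls\Lambda=\tilde O(\ell^2s^2\eta^2).$$
Thus $\tilde O(\ell^2)$ draws give accuracy $s\eta$ for all arms and levels, with probability at least $1-\delta/2$. These errors sum to at most $\epsilon/4$, so $\|\hat f-f\|_\infty\le\epsilon$.

**Cost.** By (2), Step 1 uses $\tilde O(1+s^2/(\kappa\epsilon)^2)$ pulls, and $s^2/\kappa^2\le s\kappa$. A draw at level $\ell$ uses
$$\tilde O\big(1+g/(\alpha\ell\eta)^2\big)=\tilde O\big(1+s\kappa/(\ell\epsilon)^2\big)$$
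pulls. All draws together use $\tilde O(\kappa^2+s\kappa/\epsilon^2)$. Step 5 uses $\tilde O((g+n_0)/\epsilon^2)$. The total is $\tilde O(D/\epsilon^2)$. ∎

### A.4 Proof of Lemma 2

Condition on $\Phi$, and set $F=0$ if the construction fails. We bound failure probabilities intersected with the events of Appendix A.2. After changing $\beta$, each element of $\mathcal F_s$ has the form
$$f=Y^0+F\theta,\qquad Y^0=X^\top\beta+M\theta.$$

For fixed $(\beta,\theta)$, the coordinates of $Y^0$ are independent centered Gaussians. Each variance that occurs is shared by at least $g$ coordinates. Let $\varsigma$ be the maximum of $\|\theta\|$ and their standard deviations. For each support of size $s$, this is a norm on the $r$-dimensional parameter space. By homogeneity, take $\varsigma=1$.

**Part (a).** For a fixed unit vector $u$, the variable $u^\top f$ is $O(1)$-sub-Gaussian. Take nets for $u$ and the parameters, and a union bound over $A$ and the support. This gives $\sum_{a\in A}f(a)^2\lesssim r\log K$ uniformly, proving (a). The same argument gives
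$$\sum_{a\in A}(F\theta)(a)^2\le r\Lambda\|\theta\|^2\qquad\text{whenever }|A|=r.\tag{11}$$

**Part (b).** Take a $K^{-2}$-net of $\{\varsigma=1\}$ for each support. These nets have $K^{O(r)}$ points in total. By (a), moving to a net point changes $f$ by at most $\Lambda^{-6}$ in each coordinate. It therefore suffices to prove (b) with $\Lambda^{-5}$ in place of $\Lambda^{-6}$, for fixed parameters, with failure probability $K^{O(1)}e^{-r\Lambda}$.

For a Gaussian vector $Y$, write $n(t)=|\{a:Y_a>t\}|$ and $\bar n(t)=\sum_a\mathbb P(Y_a>t)$. We find $w\in[\Lambda^{-5},1]$ and a (conditionally) Gaussian $Y$ with covariance at most $4I$ such that, outside the allowed failure probability:

- (i) $|f(a)-Y_a|\le w$ for all but $O(r\Lambda^{11})$ arms;
- (ii) for $t\ge\max f-4w$, the coordinates with standard deviation below $\Lambda w$ contribute $O(n_0)$ to $\bar n(t)$.

*Case 1: $\|\theta\|\le\Lambda^{-3}$.* Take $Y=Y^0$ and $w=\Lambda^{-2}$. By (11), (i) holds with fewer than $r$ exceptions. At least $g$ coordinates of $Y$ are standard normal, so more than $r$ of them exceed one, except with probability $e^{-r\Lambda}$. Hence $\max f-4w\ge1/2$. Coordinates with standard deviation below $1/\Lambda$ contribute at most one to $\bar n(1/2)$, which gives (ii).

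*Case 2: $\|\theta\|>\Lambda^{-3}$.* Take $w=\Lambda^{-5}$. By (9) and the bound on $\|M\|$, we have $\|P_{\mathcal U}Z\theta\|\le\sqrt K\|\theta\|/2$, except with probability $e^{-r\Lambda}$. Consequently,
$$\sigma:=\|Pf\|/\sqrt{\operatorname{rank}P}\in[\Lambda^{-3}/2,\ 2].$$

Condition on everything but $O_2$. Then $\sigma$ and $(I-P)f$ are fixed, and $Pf$ is uniform on a sphere. Represent its direction as that of $P\xi$, with $\xi$ standard Gaussian, and put $Y=(I-P)f+\sigma P\xi$. Concentration of $\|P\xi\|$ gives $\|f-Y\|^2\lesssim r\Lambda$, which proves (i).

The range of $I-P$ lies in the sum of $\mathrm R(X)$, $\mathbb R^{A_0}$ and the column spaces of the blocks $H_J$. The projection onto the sum of these column spaces has diagonal entries $O(q/g)\le1/4$. The other two spaces add at most $d+n_0$ to the rank. Hence $P_{aa}\ge1/2$ for all but $4(d+n_0)$ arms. On these arms the standard deviation $\sigma\sqrt{P_{aa}}$ is at least $\Lambda w$, which proves (ii).

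*Counting.* Let $\psi$ equal zero below $t-w$, equal one above $t$, and be linear in between. Applied coordinatewise, it makes $\|\psi(Y)\|$ a $(2/w)$-Lipschitz function of a standard Gaussian vector. Concentration around its root mean square gives
$$n(t)\le2\bar n(t-w)+O(r\Lambda^{11}),\qquad\bar n(t)\le2n(t-w)+O(r\Lambda^{11})\tag{12}$$
for all multiples $t$ of $w$ in $[-K,K]$.

A coordinate with standard deviation at least $\Lambda w$ satisfies
$$\mathbb P(Y_a>t-3w)\le2\,\mathbb P(Y_a>t+3w)+1/K.\tag{13}$$
Indeed, if the standardized lower threshold exceeds $\sqrt{2\log K}$, the left side is at most $1/K$. Otherwise, the normal hazard rate is $O(\sqrt{\log K})$ on the intervening interval, whose standardized length is at most $6/\Lambda$.

Choose the multiple $t$ of $w$ with $t\le\max f<t+w$. By (i), $n(t+2w)\lesssim r\Lambda^{11}$. Apply (12), then (13) with (ii), and then (12) again. This gives $n(t-2w)\lesssim r\Lambda^{11}+n_0$. By (i), a bound of the same order holds for the number of arms with $f(a)>\max f-w$. Since $n_0\ge r\Lambda^4$, this number is at most $n_1$. ∎

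### A.5 Proof of Theorem 3

Let $h=\min\{2,\ \max f+\sqrt\Lambda\,\varsigma\}$. Each pull of the estimator is uniform on a previously chosen set of at least $r$ arms. By Lemma 2(a), its conditional expected regret is at most $h$.

Estimation failures contribute $O(1)$ to the expected regret, so suppose that all estimates succeed. Then every shortlist contains an optimal arm. If the shortlist at accuracy $\epsilon$ is too long, more than $n_1$ arms are $4\epsilon$-optimal. Lemma 2(b) gives $\varsigma\le4\Lambda^6\epsilon$, and Lemma 2(a) gives $\max f\le4\epsilon+\sqrt\Lambda\,\varsigma$. Thus $h\le\Lambda^7\epsilon$.

Every phase that is started therefore has $\epsilon\ge h/(2\Lambda^7)$. By Theorem 2, the expected regret from estimation is at most
$$h\cdot\min\{T,\ \tilde O(D/h^2)\}+O(1)=\tilde O(\sqrt{DT}).$$
MOSS adds $O(\sqrt{n_1T})=\tilde O(\sqrt{DT})$.

For $s\le d$, the matching lower bound is Theorem 1 with $k=\lfloor cd/\log K\rfloor$. ∎

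## B. Technical Lemmas

**Lemma 3 (Moving an atom while preserving moments).** *Let $0<p\le1/2$, $\rho>0$ and $\mu\in\mathbb R$. Let $U$ be the uniform law on $[-\rho,\rho]$ and $\nu^0=(1-p)\delta_0+pU$. There is a law $\nu^1$ on $[-\rho,\rho]$ with the same first $\Lambda$ moments such that*
$$\nu^1(\{x\ne-\mu\})\le2p+\frac{4\Lambda^6\mu^2}{p\rho^2}.$$

*Proof.* Put $v=p\rho^2/(2\Lambda^6)$. If $\mu=0$ or $\mu^2\ge v$, take $\nu^1=\nu^0$. Otherwise let $\chi$ be the centered law on the two points $-\mu$ and $\mathrm{sign}(\mu)\min\{\rho,v/|\mu|\}$. Its variance is at most $v$. Its mass away from $-\mu$ is at most
$$|\mu|/\rho+\mu^2/v\le p+2\mu^2/v.$$

Let $\mathsf P_i$ be the Legendre polynomials. On $[-1,1]$ we have $|\mathsf P_i|\le1$ and, by Markov's polynomial inequality, $|\mathsf P_i''|\le i^4$. For $i\le\Lambda$, Taylor's theorem shows that
$$c_i=\int\mathsf P_i(x/\rho)\,d\chi-\mathsf P_i(0)$$
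satisfies $|c_i|\le p/(4\Lambda^2)$. Define
$$\nu^1=(1-p)\chi+\Big(p-(1-p)\sum_{i=2}^{\Lambda}(2i+1)c_i\mathsf P_i(x/\rho)\Big)U(dx).$$
The density in parentheses is nonnegative and integrates to $p$. Since $\int\mathsf P_i(x/\rho)\mathsf P_{i'}(x/\rho)\,dU=\mathbb I(i=i')/(2i+1)$, the two laws agree on all polynomials of degree at most $\Lambda$. The mass of $\nu^1$ away from $-\mu$ is at most $2p+2\mu^2/v$. ∎

**Lemma 4 (Replacing one coordinate under adaptive sampling).** *Fix an algorithm, $f_0\in\mathbb R^K$, an index $j$ and $v\ge T/(3K)$. Put $\rho=1/(2\sqrt{\Lambda v})$. Let $\mathbb P_x$ be the law of the history, including the recommendation, when $f=f_0+xb_j+X^\top\beta$ and $\beta\sim\mathcal N(0,(k/T)I)$. Suppose that two laws $\nu^0,\nu^1$ on $[-\rho,\rho]$ share their first $\Lambda$ moments and have second moment at most $\tau^2$. Then, with $V=V_j$ from (6), every event $E$ satisfies*
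$$\Big|\int\mathbb P_x(E)\,d(\nu^1-\nu^0)(x)\Big|\lesssim K^{-2}+\Lambda\tau^2\,\mathbb E_0\big[V\,\mathbb I(V>v)\big].$$

*Proof.* Given a history, let $z=(B_{a_tj})_t$ and $\Sigma=I+(k/T)(x_{a_t}^\top x_{a_{t'}})_{t,t'}$. Let $y$ be the vector of rewards minus $(f_0(a_t))_t$. Integrating out $\beta$ and cancelling the action probabilities gives
$$\mathcal L_x:=\frac{d\mathbb P_x}{d\mathbb P_0}=e^{xS-x^2V/2},\qquad S=z^\top\Sigma^{-1}y,\qquad V=z^\top\Sigma^{-1}z.$$
The last expression equals (6) by the ridge regression identity. These formulas also hold for stopped histories, and (6) shows that $V$ is nondecreasing in time.

From $\mathbb E_0\mathcal L_x=1$ we obtain
$$\mathbb P_0(|S|>t,\ V\le v')\le2e^{-t^2/(2v')}.\tag{14}$$
From $\mathcal L_x^2=\mathcal L_{2x}e^{x^2V}$ and Cauchy–Schwarz,
$$\mathbb P_x(E')\le\sqrt{e\,\mathbb P_0(E')}\qquad\text{for }E'\subseteq\{x^2V\le1\}.\tag{15}$$
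Let $W=\sqrt{\Lambda\max\{V,v\}}$ and $G=\{|S|\le W\}$. Since $V\le T\le3Kv$, applying (14) on dyadic ranges of $V$ gives $\mathbb P_0(G^c)\le K^{-4}$.

*Histories with $V\le v$.* On $G\cap\{V\le v\}$, we have $|\mathcal L_x|\le e^2$ for complex $|x|\le2\rho$. By Cauchy's estimate, the Taylor polynomial of degree $\Lambda$ approximates $\mathcal L_x$ within $e^22^{-\Lambda}$ on $[-\rho,\rho]$. Together with (15), this shows that $\mathbb P_x(E\cap\{V\le v\})$ is within $O(K^{-2})$ of a polynomial of degree at most $\Lambda$. That polynomial integrates to zero against $\nu^1-\nu^0$.

*Histories with $V>v$.* Fix $0<|x|\le\rho$ and let
$$Q=\{|x|W>1\}=\{V>1/(\Lambda x^2)\}\subseteq\{V>v\}.$$
Stop the algorithm when it chooses an action that would raise $V$ above $1/(\Lambda x^2)$, before that reward is revealed. The stopped history determines $Q$. By (14), its likelihood ratio is at most $e$ outside an event of $\mathbb P_0$-probability at most $2e^{-\Lambda/2}$. Applying (15) to the stopped history gives
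$$\mathbb P_x(Q)\lesssim\mathbb P_0(Q)+K^{-2}\le x^2\,\mathbb E_0[W^2\mathbb I(V>v)]+K^{-2}.$$

On $G\setminus Q$, we have $|\mathcal L_x-1-xS|\lesssim x^2W^2$. On $G\cap Q$, we have $|1+xS|\le2x^2W^2$. By (15), $\mathbb P_x(G^c\setminus Q)\lesssim K^{-2}$. With $E'=E\cap\{V>v\}$, these bounds combine to give
$$\Big|\mathbb P_x(E')-\mathbb E_0\big[(1+xS)\,\mathbb I(E'\cap G)\big]\Big|\lesssim K^{-2}+x^2\Lambda\,\mathbb E_0[V\,\mathbb I(V>v)].$$
The subtracted term is affine in $x$, so it also integrates to zero against $\nu^1-\nu^0$. Integrating the error against $\nu^0+\nu^1$ completes the proof. ∎
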